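# Optimal linearization schedules for sequential feedback optimization under persistent disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many linearizations are needed to optimize the long-run cost of a contractive nonlinear plant whose disturbance never dies out. Let $\tau$ be the settling time, $s$ the size of the fluctuations of the state Jacobian, and $\Gamma$ a measure of how abruptly the plant dissipates perturbations. Uniformly in the dimension, reaching the optimal input to accuracy $\varepsilon$ takes on the order of
$$\big(1+\min\{s^2\tau^2,\ \Gamma s\tau,\ \tau\}\big)\,\varepsilon^{-2}$$
linearizations. The bounds match up to constants, except for a factor $\log^2\tau$ when the middle term is the smallest. The outer terms are attained by linearizing at random times. The middle term is attained by a method in which forward simulations do most of the work of the adjoint. We also prove that regular spacing fails: every controller that linearizes along the trajectory at times at least $T$ apart, $2\le T\le\tau$, has a worst-case error floor of order at least $\min\{1,s^2\tau T\}$.

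## 1 Introduction

Feedback optimization (FO) steers a plant to an efficient operating point by running a gradient method in closed loop with it [3]. Measurements replace the steady-state map, but the gradient still requires the sensitivity of that map. For a large nonlinear plant, this sensitivity is the expensive part of the controller.

Wind farms illustrate the difficulty. Their flow models have tens of thousands of states [4], and a linearization costs much more than a forward step. Huang and Grammatico [1] introduced sequential feedback optimization (SFO), which linearizes at the current state, together with a multi-timescale variant that does so once every $T$ steps. For constant disturbances they proved an error bound that grows with $T-1$. They left stochastic disturbances to future work.

A persistent disturbance, such as a gusty inflow, changes the problem. The Jacobians keep fluctuating after the input has settled, and the gradient of the long-run cost depends on their products along a trajectory. It is then unclear whether linearizations can be skipped at all, how they should be timed, and whether cheap forward simulations can replace them. This paper answers these three questions.

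### 1.1 Related work

**Feedback optimization.** Fixed approximate sensitivities are analyzed in [5], and model-free updates in [6]. Stochastic settings are treated in [7], [8]. The closest work is the stochastic SFO of Huang and Grammatico [2]. It linearizes at every step and minimizes the average of the steady-state costs associated with frozen disturbance values. Its exact convergence result requires the variation of the disturbance to be summable. Here the disturbance persists, and the objective is the cost that the moving plant incurs.

**Gradient estimation.** Differentiating along a trajectory is classical [9]. Combined with a random horizon [10], it gives the baseline of $O(\tau\varepsilon^{-2})$ linearizations. Our first method samples the factors of a matrix product, in the spirit of randomized automatic differentiation [11] and random product formulas [12]. The latter also have a cost quadratic in the size of the perturbation. Our second method draws on two older ideas: lossless dynamics can perform their own backpropagation [13], and Monte Carlo error can be reduced by iterating on residuals [14]. We are not aware of an earlier estimator whose variance is controlled by the energy dissipated along the trajectory.

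**Oracle complexity.** Trade-offs between gradients and Hessians in static optimization are studied in [15], [16], and the limits of forward-only access to an operator in [17]. We are not aware of earlier lower bounds on the number or timing of linearizations for a persistently disturbed plant.

### 1.2 Contributions

**Exact convergence with sparse linearizations.** Linearizing at random times with mean spacing $\min\{\tau,\,1+1/(2s^2\tau)\}$ gives convergence to the exact optimum (Theorem 3.3).

**Forward simulations in place of linearizations.** For plants that dissipate gradually, the factor $(s\tau)^2$ can be reduced to $s\tau$, up to logarithms. The number of forward simulations needed does not depend on the dimension (Theorem 4.2).

**Matching limits.** No algorithm improves on the better of these two methods by more than a factor of order $\log^2\tau$ (Theorem 5.1). No processing of regularly spaced linearizations removes their error floor (Theorem 5.2).

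Section 2 states the problem. Sections 3 and 4 develop the algorithms, and Section 5 gives the lower bounds. Section 6 interprets the results for wind farms, and Section 7 concludes. Proofs are in the appendices.

**Notations.** Norms are Euclidean or induced, and $\mathrm{proj}_{\mathcal U}$ is the projection onto $\mathcal U$. An empty matrix product is the identity. The letters $c,C$ denote positive absolute constants.

## 2 Problem formulation

Consider the plant
$$x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=g(x_k,u_k,w_k).\tag{1}$$
The state is $x_k\in\mathbb R^n$. The input lies in a compact convex set $\mathcal U\subset\mathbb R^p$ with nonempty interior. The disturbance $(w_k)$ is a time-homogeneous Markov chain on a set $\mathcal W$, unaffected by the inputs. For a known cost $J$, put $\ell(x,u,w)=J(u,g(x,u,w))$.

**Assumption 2.1.** Let $\tau\ge2$, $\rho=1-1/\tau$ and $L\ge2$. A convex set $\mathcal X\ni x_0$ of diameter at most $L$ is mapped into itself by every $f(\cdot,u,w)$. Moreover:

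1. On $\mathcal X\times\mathcal U\times\mathcal W$, we have $\|\nabla_xf\|\le\rho$, $\|\nabla_uf\|\le1/\tau$, $\|\nabla_x\ell\|\le1$, $\|\nabla_u\ell\|\le1$ and $|\ell|\le L$.
2. These four derivatives are $L$-Lipschitz in $(x,u)$.
3. The laws of $w_k$ from any two initial values differ by at most $L\rho^k$ in total variation.

The contraction and smoothness conditions are those of [1], with the input and cost scaled so that the steady-state gain is at most one.

Fix $k_0\ge1$. Let $\mathcal A_u$ be the set of Jacobians $\nabla_xf(x_k,u,w_k)$ that can occur after $u$ has been held for at least $k_0$ steps.

**Assumption 2.2.** Let $s\in(0,1]$, $\Gamma\in[11,\infty]$ and $m=\lfloor\min\{\tau,1/s\}\rfloor$. For all $u$ and all $A,A'\in\mathcal A_u$, we have $\|A-A'\|\le s$ and
$$\|A^tv\|^2-\|A^{t+1}v\|^2\le\frac{\Gamma}{t+1}\|v\|^2\qquad(v\in\mathbb R^n,\ 0\le t<m).\tag{2}$$

The constant $s$ measures fluctuations at a fixed input only. Suppose, as in [1], that the disturbance is additive and $\nabla_xf$ is $L_{f,x}$-Lipschitz. Then the diameter of $\mathcal A_u$ is at most $L_{f,x}(\tau\operatorname{diam}\mathcal W+L\rho^{k_0})$.

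Condition (2) says that a perturbation which has survived for a long time cannot suddenly lose much of its energy. It is vacuous when $\Gamma\ge m$. By Lemma 4.1, it holds with $\Gamma=11$ if each Jacobian is within $s$ of a normal matrix of norm at most one.

The goal is to solve
$$\min_{u\in\mathcal U}\ \Phi(u),\qquad \Phi(u)=\lim_{k\to\infty}\mathbb E\,\ell(x_k,u,w_k),\tag{3}$$
where the input is held at $u$. Lemma 3.1 shows that the limit exists.

**Assumption 2.3.** The function $\Phi$ is $\mu$-strongly convex, with $\mu\in(0,1]$. Its minimizer is $u^*$.

An algorithm knows the constants above and may make three kinds of calls.

- A *plant step* applies an input. The state, output and disturbance are measured.
- A *forward call* returns $f$ and $g$ at any chosen point, with their derivatives along one chosen direction in $(x,u)$. It is the limit of a finite difference of two simulation steps.
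- A *linearization* returns the full Jacobians of $f$ and $g$ in $(x,u)$ at any chosen point.

Let $\mathcal P$ be the class of plants, of all dimensions, that satisfy Assumptions 2.1–2.3 with given constants. An algorithm has *budget* $(K,N)$ if, on every plant in $\mathcal P$, it makes at most $N$ calls and the expected number of linearizations is at most $K$. It returns an input $\hat u\in\mathcal U$. Define
$$\mathcal R(K)=\inf_{N<\infty}\ \inf_{\text{budget }(K,N)}\ \sup_{\mathcal P}\ \mathbb E\|\hat u-u^*\|^2 .$$
Thus only linearizations are charged, but the number of other calls may not grow with the dimension. Without this restriction, $n+p$ forward calls would reproduce a linearization.

## 3 Randomly timed FO algorithm and convergence results

### 3.1 Algorithm design

Hold the input for $H=3h$ steps. Write $A_t=\nabla_xf$, $B_t=\nabla_uf$ and $\ell_t$ for the values at $(x_t,u,w_t)$. The derivative of $\ell_H$ through the last $h$ steps is
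$$\mathcal G_h=\nabla_u\ell_H+\sum_{j=0}^{h-1}B_{H-1-j}^\top(A_{H-1}\cdots A_{H-j})^\top\nabla_x\ell_H.\tag{4}$$
We sample one term of this sum. It remains to apply a transposed product without evaluating all its factors.

Consider a randomized routine that receives a vector $\lambda$ and $j$ consecutive trajectory points, whose Jacobians we relabel $A_0,\dots,A_{j-1}\in\mathcal A_u$. Call the routine *admissible* if its output satisfies
$$\mathbb E\hat\lambda=(A_{j-1}\cdots A_0)^\top\lambda,\qquad \mathbb E\|\hat\lambda\|^2\le\Big(1-\frac1{4\tau}\Big)^j\|\lambda\|^2.\tag{5}$$

The first routine uses a stored Jacobian $\bar A\in\mathcal A_u$ and the spacing
$$T=\min\Big\{\tau,\ 1+\frac1{2s^2\tau}\Big\}.$$
For $t=j-1,\dots,0$, it draws an independent Bernoulli variable $\chi_t$ of mean $1/T$ and sets
$$\lambda\leftarrow\bar A^\top\lambda+T\chi_t\,(A_t-\bar A)^\top\lambda.\tag{6}$$
Step $t$ is linearized only if $\chi_t=1$.

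**Algorithm 1 (Randomly timed SFO).**

*Initialization:* choose $u_1\in\mathcal U$.

*Offline phase:* set $\eta=1/(8\tau)$, $\pi_j=\eta(1-\eta)^j$ and $\alpha_i=2/(\mu(i+1))$. Let $h_i$ be the least integer $h\ge k_0$ with $2L^2(h+1)^2\rho^h\le1/i$.

*Online phase* (epoch $i$, with $h=h_i$ and $H=3h$):

1. Hold the input at $u_i$ for $H$ plant steps. Linearize at steps $2h$ and $H$, and store $\bar A=A_{2h}$.
2. Draw $j\ge0$ with probability $\pi_j$. If $j\ge h$, set $G_i=\nabla_u\ell_H$.
3. If $j<h$, apply an admissible routine to $\lambda=\nabla_x\ell_H$ and steps $H-j,\dots,H-1$. Linearize at step $H-1-j$ and set
$$G_i=\nabla_u\ell_H+\pi_j^{-1}B_{H-1-j}^\top\hat\lambda .$$
4. Set $u_{i+1}=\mathrm{proj}_{\mathcal U}(u_i-\alpha_iG_i)$.

With routine (6), the linearization times can be drawn at the start of the epoch. Every linearization is then taken at the current operating point, as in [1]. No matrix is inverted.

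### 3.2 Convergence analysis

The first lemma relates (4) to the long-run cost.

**Lemma 3.1.** Under Assumption 2.1, the limit in (3) exists, does not depend on $(x_0,w_0)$, and is continuously differentiable. From every initial condition,
$$\|\mathbb E\mathcal G_h-\nabla\Phi(u)\|\le2L^2(h+1)^2\rho^h .$$

The spacing $T$ is chosen so that the contraction of the plant absorbs the sampling noise.

**Lemma 3.2.** Under Assumptions 2.1–2.2, routine (6) is admissible. With it, an epoch uses at most $C(1+\min\{s^2\tau^2,\tau\})$ linearizations in expectation.

**Theorem 3.3.** Let Assumptions 2.1–2.3 hold. With any admissible routine, Algorithm 1 satisfies $u_i\to u^*$ almost surely, and
$$\mathbb E\|u_i-u^*\|^2\le\frac{326}{\mu^2\,i}\qquad(i\ge1).$$

Epoch $i$ lasts $O(k_0+\tau\log(L\tau i))$ plant steps. The constants $L$ and $k_0$ affect this waiting time, but not the bound on the number of linearizations.

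## 4 Forward-assisted FO algorithm and convergence results

Once $s\ge\tau^{-1/2}$, routine (6) linearizes at a constant fraction of the steps it traverses. Forward calls might seem useless here, since they return $A_tv$ while the routine needs $A_t^\top\lambda$.

Contraction links the two. Let $D_t=I-A_t^\top A_t\succeq0$ and propagate a guess by $v_{t+1}=A_tv_t$. Then
$$A_t^\top v_{t+1}=v_t-D_tv_t,\qquad v_t^\top D_tv_t=\|v_t\|^2-\|v_{t+1}\|^2 .$$
A forward solution that loses little energy is therefore almost an adjoint solution. The next routine samples only the correction, and then improves the guess.

**Algorithm 2 (Forward-assisted routine).**

*Offline phase:* for $\Gamma<\infty$, set
$$S=\sum_{i=1}^m\frac1i,\qquad r=\lceil\log_4(6\tau)\rceil,\qquad q_t=\min\Big\{1,\ 100\,\Gamma\Big(\frac1{t+1}+\frac Sm\Big)\Big\}.$$

*Online phase:* split the $j$ steps into $\lceil j/m\rceil$ consecutive blocks of length at most $m$. Process the blocks from last to first. For a block $A_0,\dots,A_{k-1}$ with incoming vector $\lambda$, start from $v=0$ and repeat the following sweep $r$ times.

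1. Set $v_0=v$ and compute $v_{t+1}=A_tv_t$, $0\le t<k$, by forward calls.
2. Set $z_k=\lambda-v_k$. For $t=k-1,\dots,0$, draw an independent Bernoulli variable $\chi_t$ of mean $q_t$ and set
$$z_t=\bar A^\top z_{t+1}+\frac{\chi_t}{q_t}\Big[(A_t-\bar A)^\top z_{t+1}+A_t^\top v_{t+1}-v_t\Big].\tag{7}$$
3. Set $v\leftarrow v+z_0$.

The final $v$ is the incoming vector for the preceding block, or the output if no block remains.

The analysis uses the fact that gradual dissipation survives time-varying perturbations.

**Lemma 4.1.** Let $\|M\|\le1$, and let $M$ satisfy (2) with a constant $\Gamma_0\ge1$ in place of $\Gamma$. Let $t<m$, and let $A_0,\dots,A_t$ have norm at most one and lie within $s$ of $M$. Then
$$\big\|(I-A_t^\top A_t)^{1/2}A_{t-1}\cdots A_0\big\|^2\le\frac{11\,\Gamma_0}{t+1}.$$
If $M$ is normal, one may take $\Gamma_0=1$.

**Theorem 4.2.** Under Assumptions 2.1–2.2, Algorithm 2 is admissible. With it, epoch $i$ of Algorithm 1 uses at most $rh_i$ forward calls and, in expectation, at most
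$$C\,\Gamma(1+s\tau)\log^2\tau$$
linearizations.

For example, take $s=\tau^{-1/2}$ and Jacobians within $s$ of a normal contraction. The count per epoch then falls from order $\tau$ to order $\sqrt\tau\log^2\tau$, with the same guarantee from Theorem 3.3.

## 5 Lower bounds and optimality results

The main result shows that the two routines together are optimal. Put
$$Q=1+\min\{s^2\tau^2,\ \Gamma s\tau,\ \tau\}.$$

**Theorem 5.1.** For all constants allowed in Assumptions 2.1–2.3 and all $K\ge1$,
$$c\,\min\Big\{1,\frac QK\Big\}\ \le\ \mathcal R(K)\ \le\ \frac C{\mu^2}\min\Big\{1,\frac{Q\log^2\tau}K\Big\}.$$
The logarithm can be omitted when $\Gamma\ge\min\{s\tau,1/s\}$, and in particular when condition (2) is dropped.

The lower bound allows adaptive and randomized calls at arbitrary points, and knowledge of the disturbance law. There are four regimes; the third occurs only if $\Gamma\le\sqrt\tau$.

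| Fluctuation size | Order of $Q$ | Method |
|---|---|---|
| $s\le1/\tau$ | $1$ | a few linearizations per epoch |
| $1/\tau\le s\le\min\{\Gamma/\tau,\tau^{-1/2}\}$ | $s^2\tau^2$ | random timing |
| $\Gamma/\tau\le s\le1/\Gamma$ | $\Gamma s\tau$ | forward-assisted routine |
| $s\ge\max\{1/\Gamma,\tau^{-1/2}\}$ | $\tau$ | every step of the sampled window |

Routine (6) occasionally linearizes at neighboring times. A controller that linearizes along the trajectory cannot avoid this.

**Theorem 5.2.** Let $T$ be an integer with $2\le T\le\tau$, and let $N<\infty$. Suppose that an algorithm makes at most $N$ calls and linearizes only at visited points $(x_k,u_k,w_k)$, whose times $k$ are at least $T$ apart. Forward calls are allowed anywhere. Then there is a plant in $\mathcal P$ on which
$$\big(\mathbb E\|\hat u-u^*\|^2\big)^{1/2}\ge c\,\min\{1,\ s^2\tau T\}.$$

This floor does not decrease with $N$. It applies to the schedule of the multi-timescale method in [1], whatever is done with the Jacobians.

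**Remark 5.3.** On the plants used for Theorem 5.2, the frozen sensitivity $\nabla_xg\,(I-\nabla_xf)^{-1}\nabla_uf+\nabla_ug$ is identically zero. A gradient method based on it converges to $u=0\ne u^*$ for any step size in $(0,2)$, even if it linearizes at every step. This does not conflict with [2], whose objective differs from (3).

## 6 Application to wind farm control

Suppose that a flow model $f=x+\delta F$, with sampling period $\delta$, satisfies the assumptions. Let $t_s=\delta\tau$ be its physical settling time. Suppose that the inflow makes $\nabla_xF$ fluctuate by $\Sigma$, so that $s=\delta\Sigma$. Then $R=s\tau=\Sigma t_s$ compares the fluctuation rate with the settling rate, and
$$Q=1+\min\{R^2,\ \Gamma R,\ t_s/\delta\}.$$
The number of linearizations therefore stays bounded as the time step is refined. For illustration, $\tau=10^4$ and $R=10$ give a mean spacing $T=51$ in (6), with exact convergence.

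The constant $\Gamma$ distinguishes two types of flow. Symmetric diffusion operators and constant-coefficient advection on a periodic grid are normal, so nearby Jacobians have $\Gamma=11$. An outflow boundary behaves differently. Let $A$ be $\rho$ times the downstream shift on a line of at least $m$ cells. A perturbation can survive $m-1$ steps and then leave at once, which forces $\Gamma\ge m\rho^{2m}\ge m/16$. For the resulting class, forward calls do not improve the worst-case order, and random timing alone is optimal.

These conclusions concern the mathematical model. We have not verified contraction for the wind farm model of [4], and we report no simulations.

## 7 Conclusion

Under persistent disturbances, the number of linearizations needed by feedback optimization is governed by the settling time, the fluctuation of the Jacobian and the abruptness of dissipation. Regularly spaced linearizations leave an error floor, and randomly timed ones remove it. When dissipation is gradual, forward simulations give a further quadratic saving in $s\tau$.

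The factor $\log^2\tau$ in the forward-assisted regime remains open. The analysis also assumes an exact model with measured states and disturbances, and it counts calls rather than arithmetic operations.

## Appendix A. Proof of Lemma 3.1

Compare a run of length $3h$ with a run of length $k\ge3h$ from any other initial condition, and align their final times. By Assumption 2.1, the disturbances can be coupled to agree from $2h$ steps before the end onward, except with probability $L\rho^h$. When they agree, the states differ by at most $L\rho^h$ from $h$ steps before the end onward.

Let $\mathcal G'$ be the full derivative in $u$ of the final cost of the second run. It is given by (4) with all $k$ lags included. The term of lag $j$ has norm at most $\rho^j/\tau$. Hence $\|\mathcal G_h\|,\|\mathcal G'\|\le2$, and the lags $j\ge h$ contribute at most $\rho^h$.

Each of the other $h+1$ terms has at most $h+1$ factors, all of norm at most one. When the coupling succeeds, corresponding factors differ by at most $L^2\rho^h$. Therefore
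$$\|\mathbb E\mathcal G_h-\mathbb E\mathcal G'\|\le\big(4L+1+L^2(h+1)^2\big)\rho^h\le2L^2(h+1)^2\rho^h.$$
The same coupling shows that the expected final costs differ by at most $(2L^2+L)\rho^h$.

Since the disturbance does not depend on $u$, we have $\mathbb E\mathcal G'=\nabla_u\mathbb E\ell_k$. Thus $\mathbb E\ell_k$ and its gradient converge uniformly, with limits independent of the initial condition. Letting $k\to\infty$ proves the lemma. ∎

## Appendix B. Proofs of Lemma 3.2 and Theorem 3.3

*Lemma 3.2.* Given $\lambda$, update (6) has mean $A_t^\top\lambda$ and second moment
$$\|A_t^\top\lambda\|^2+(T-1)\|(A_t-\bar A)^\top\lambda\|^2\le\Big(\rho^2+\frac1{2\tau}\Big)\|\lambda\|^2\le\Big(1-\frac1{2\tau}\Big)\|\lambda\|^2 .$$
Iterating gives (5). Since $\mathbb Ej\le8\tau$, an epoch uses at most $3+8\tau/T$ linearizations in expectation. Finally, $\tau/T\le1+\min\{2s^2\tau^2,\tau\}$. ∎

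*Theorem 3.3.* Given the trajectory, $G_i$ has mean $\mathcal G_h$. By (5), its sampled term has second moment at most
$$\sum_{j\ge0}\frac{(1-2\eta)^j}{\tau^2\eta(1-\eta)^j}\le\frac1{\tau^2\eta^2}=64 .$$
Let $\mathbb E_i$ denote expectation given the history at the start of epoch $i$. Then $\mathbb E_i\|G_i\|^2\le81$, and Lemma 3.1 gives $\|\mathbb E_iG_i-\nabla\Phi(u_i)\|\le1/i$.

Put $e_i=\|u_i-u^*\|$. Strong convexity and optimality give $\nabla\Phi(u_i)^\top(u_i-u^*)\ge\mu e_i^2$. The projection is nonexpansive, and $2e_i/i\le\mu e_i^2+1/(\mu i^2)$. Hence
$$\mathbb E_ie_{i+1}^2\le(1-\mu\alpha_i)e_i^2+\frac{\alpha_i}{\mu i^2}+81\alpha_i^2.\tag{B.1}$$
Multiplying by $i(i+1)$ yields
$$i(i+1)\,\mathbb Ee_{i+1}^2\le(i-1)i\,\mathbb Ee_i^2+326/\mu^2 .$$
Summation proves the bound for $i\ge2$. For $i=1$, the bound $\|\nabla\Phi\|\le2$ gives $e_1\le2/\mu$.

The additive terms in (B.1) are summable, so $e_i^2$ plus their tail sum is a nonnegative supermartingale. It converges almost surely, and the limit is zero because its mean tends to zero. ∎

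## Appendix C. Proofs of Lemma 4.1 and Theorem 4.2

*Lemma 4.1.* Put $D=I-M^\top M$ and $\Psi_t=A_{t-1}\cdots A_0$. The hypothesis says that $\|D^{1/2}M^i\|^2\le\Gamma_0/(i+1)$ for $i<m$. We have
$$\Psi_t=M^t+\sum_{i=0}^{t-1}M^{t-1-i}(A_i-M)\Psi_i .$$
Since $s\le1/(t+1)$, it follows that
$$\|D^{1/2}\Psi_t\|\le\sqrt{\Gamma_0}\,\big((t+1)^{-1/2}+2s\sqrt t\,\big)\le3\sqrt{\Gamma_0/(t+1)} .$$
The claim now follows from $I-A_t^\top A_t\preceq D+2sI$. If $M$ is normal, then $\|D^{1/2}M^t\|^2\le\max_{0\le x\le1}(1-x)x^t\le1/(t+1)$. ∎

*Theorem 4.2.* Fix a block of length $k\le m$ and its incoming vector $\lambda$. Define
$$\Psi_{t,i}=A_{i-1}\cdots A_t,\qquad\lambda_t=\Psi_{t,k}^\top\lambda,\qquad\Delta=\|\lambda\|^2-\|\lambda_0\|^2 .$$
The target is $\lambda_0$, and $\Delta$ is the energy lost by the exact adjoint.

**Step 1: an energy identity.** Condition on the guess $v$ at the start of a sweep. Put $d_i=v_i^\top D_iv_i\ge0$. Since $\lambda_t^\top v_t=\lambda^\top v_k$, expanding the squares gives
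$$\|\lambda_t-v_t\|^2+\|\lambda\|^2-\|\lambda_t\|^2=\|\lambda-v_k\|^2+\sum_{i=t}^{k-1}d_i .$$
Let $\phi$ be the common value at $t=0$. Then
$$\phi=\|\lambda_0-v\|^2+\Delta,\qquad\|\lambda_t-v_t\|^2\le\phi,\qquad\sum_id_i\le\phi.\tag{C.1}$$

**Step 2: the variance of a sweep.** Rewrite (7) as
$$z_t=A_t^\top z_{t+1}-D_tv_t+\xi_t,\qquad \xi_t=\Big(\frac{\chi_t}{q_t}-1\Big)\big[(A_t-\bar A)^\top z_{t+1}-D_tv_t\big].$$
The sequence $\lambda_t-v_t$ satisfies the same recursion without $\xi_t$ and has the same terminal value. Hence
$$z_t-(\lambda_t-v_t)=\sum_{i=t}^{k-1}\Psi_{t,i}^\top\xi_i .$$
The $\xi_i$ are martingale differences in decreasing order of $i$. In particular, $\mathbb E(v+z_0)=\lambda_0$.

Let $E_t=\mathbb E\|z_t-(\lambda_t-v_t)\|^2$ and $\bar E=m^{-1}\sum_{t=1}^kE_t$. We use three estimates:
$$\frac1{q_i}-1\le\frac{\min\{i+1,\,m/S\}}{100\,\Gamma},\qquad \mathbb E\|z_{i+1}\|^2\le\phi+E_{i+1},\qquad\|\Psi_{t,i}^\top D_iv_i\|^2\le\frac{11\,\Gamma d_i}{i-t+1}.$$
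They follow, respectively, from the definition of $q_i$, from (C.1), and from Lemma 4.1 with $M=\bar A$. Orthogonality of the martingale differences and $\|A_i-\bar A\|\le1/m$ now give
$$E_t\le0.02\,(\phi+\bar E)+0.22\sum_{i=t}^{k-1}\frac{\min\{i+1,\,m/S\}}{i-t+1}\,d_i.\tag{C.2}$$

Sum (C.2) over $1\le t\le k$ and divide by $m$. Bounding the minimum by $m/S$ and using $\sum_{t=1}^i(i-t+1)^{-1}\le S$, we obtain $\bar E\le0.24\phi+0.02\bar E$. Thus $\bar E\le\phi/4$.

Next use (C.2) at $t=0$, bounding the minimum by $i+1$. This gives $E_0\le0.24\phi+0.02\bar E\le\phi/4$, that is,
$$\mathbb E\|v+z_0-\lambda_0\|^2\le\tfrac14\big(\|v-\lambda_0\|^2+\Delta\big).\tag{C.3}$$

**Step 3: admissibility.** We have $\Delta\ge(1-\rho^2)\|\lambda\|^2\ge\|\lambda\|^2/\tau$. By (C.3), after $r$ sweeps $v$ has mean $\lambda_0$ and variance at most
$$4^{-r}\|\lambda\|^2+\Delta/3\le\Delta/2 .$$
For $k\le\tau$ we have $\rho^{2k}\le e^{-2k/\tau}\le1-k/(2\tau)$. Therefore
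$$\mathbb E\|v\|^2\le\frac{\|\lambda\|^2+\|\lambda_0\|^2}2\le\Big(1-\frac k{4\tau}\Big)\|\lambda\|^2\le\Big(1-\frac1{4\tau}\Big)^k\|\lambda\|^2 .$$
Conditioning successively on the blocks proves (5).

**Step 4: cost.** A sweep uses $k$ forward calls and, in expectation, at most $\sum_{t<m}q_t\le200\,\Gamma S$ linearizations. The expected number of blocks is at most $1+8\tau/m\le17+16s\tau$. Both $S$ and $r$ are at most $C\log\tau$. ∎

## Appendix D. Proof of Theorem 5.1

**Upper bound.** Let $\kappa$ be the smaller of the bounds per epoch in Lemma 3.2 and Theorem 4.2. Considering $s\tau\le1$ and $s\tau>1$ separately gives $\kappa\le CQ\log^2\tau$. If $\Gamma\ge\min\{s\tau,1/s\}$, Lemma 3.2 alone gives $\kappa\le CQ$. Run $\lfloor K/\kappa\rfloor$ epochs and apply Theorem 3.3. The total number of calls has a deterministic bound independent of $n$ and $p$.

**Lower bound.** Fix an algorithm with budget $(K,N)$. The plants below are linear for each $w$, and their output $y$ is one state coordinate. We take $x_0=0$, unit balls for $\mathcal X$ and $\mathcal U$, and $J=\frac12\|u\|^2+y$.

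The bounds $\|\nabla_xf\|\le\rho$ and $\|\nabla_uf\|\le1/\tau$ make $\mathcal X$ invariant. They also give $\Phi(u)=\frac12\|u\|^2+\theta^\top u$ with $\|\theta\|\le1$, so that $u^*=-\theta$.

**Step 1: the plants.** Set
$$\gamma=\min\{1,\ \Gamma s/4,\ s^2\tau/4\},\qquad b=\lceil\gamma\tau\rceil,\qquad V=\lceil6K/b\rceil .$$
Then $b\ge Q/5$. Assume first that $\gamma\tau\ge1$, and put $a=\rho^2$ and $\nu=\frac12\sqrt{\gamma/\tau}\le s/4$.

The disturbance is $w=(\varphi,l)\in\mathbb Z_b\times\{1,\dots,V\}$. The label $l$ is drawn independently and uniformly at every step. The phase $\varphi$ advances by one with probability $\rho$, and is otherwise redrawn uniformly. This chain satisfies the mixing condition of Assumption 2.1.

The state is $(X,y)$. Both $X$ and $u$ consist of $b$ cells in $\mathbb R^d$, indexed by $\mathbb Z_b$. Let $(UX)_i=X_{i+1}$, and let $P$ project onto cell $0$. For unknown vectors $e_w\in\mathbb R^d$, define
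$$X^+=aU(I-\gamma P)X+\tau^{-1}U^{\varphi+1}u,\qquad y^+=a\,(y+\nu\,e_w^\top X_0).\tag{D.1}$$
The cells circulate past a sink, where they are damped and read out.

Suppose that all $\|e_w\|\le2$, and let $A$ be a state Jacobian. By the Cauchy–Schwarz inequality,
$$(y+\nu e_w^\top X_0)^2\le(1+1/\tau)(y^2+\gamma\|X_0\|^2).\tag{D.2}$$
Also $\|(I-\gamma P)X\|^2\le\|X\|^2-\gamma\|X_0\|^2$. Hence $\|A\|^2\le a^2(1+1/\tau)\le\rho^2$. Two state Jacobians differ by at most $4\nu\le s$.

The least singular value of $A$ is at least $1-2/\tau-\gamma-s/2$. Therefore
$$m\,\|I-A^\top A\|\le m\,(4/\tau+2\gamma+s)\le5+\Gamma/2\le\Gamma,$$
which implies (2). The plant belongs to $\mathcal P$.

**Step 2: the optimum.** In stationarity, cell $0$ at time $k$ contains
$$X_{k,0}=\frac1\tau\sum_{j\ge0}a^j(1-\gamma)^{\lfloor j/b\rfloor}\,u_{\varphi_{k-1-j}+j+1}.$$
Given $\varphi_k$, the last index equals $\varphi_k$ if no redraw occurred in between, which has probability $\rho^{j+1}$. Otherwise it is uniform. Thus
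$$\mathbb E[X_{k,0}\mid\varphi_k]=\big((\omega I+\omega'\Pi)u\big)_{\varphi_k},\qquad \omega=\frac1\tau\sum_{j\ge0}\rho^{3j+1}(1-\gamma)^{\lfloor j/b\rfloor},$$
where $\omega'\ge0$ and $\Pi$ is the orthogonal projection that averages the cells.

For $j\le\tau/2$, we have $\rho^{3j+1}\ge\rho^{2\tau}\ge1/16$ and $(1-\gamma)^{\lfloor j/b\rfloor}\ge1/2$. Hence $\omega\ge1/64$. With $\bar e_\varphi=V^{-1}\sum_le_{(\varphi,l)}$, taking expectations in (D.1) gives
$$\theta=M\bar e,\qquad M=\frac{a\nu}{(1-a)\,b}\,(\omega I+\omega'\Pi).$$
Since $a/(1-a)\ge\tau/8$ and $\nu^2\tau^2=\gamma\tau/4\ge b/8$,
$$M^\top M\succeq(c/b)\,I.\tag{D.3}$$

If $\gamma\tau<1$, then $b=1$, and we use the scalar plant $y^+=\rho y+e_w^\top u/(2\tau)$ instead. It belongs to $\mathcal P$ when all $\|e_w\|\le2$. It has $\theta=\bar e/2$, so (D.3) holds again.

**Step 3: what the calls reveal.** Draw the $e_w$ independently from $\mathcal N(0,I/d)$. Fix the algorithm's random seed and the disturbance path, and stop the algorithm after $N$ calls if necessary.

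A linearization reveals at most one vector $e_w$. Any other call reveals at most two linear functionals of one vector $e_w$. Each functional is chosen from earlier answers. By successive Gaussian conditioning, the $e_w$ remain independent given all the answers, with covariances $(I-P_w)/d$. Here $P_w$ projects onto the span of the functionals observed for $w$.

If $K'$ linearizations were made, the ranks of the $P_w$ sum to at most $dK'+2N$. The conditional covariance of $\bar e$ therefore has trace at least
$$V^{-2}\,(bV-K'-2N/d).$$

Let $\mathcal B$ be the event that some $\|e_w\|>2$. Its probability is at most $bVe^{-d/2}$. For large $d$, we have $\mathbb EK'\le K+N\,\mathbb P(\mathcal B)\le2K$ and $2N/d\le K$. Since $bV\ge6K$, inequality (D.3) gives
$$\mathbb E\|\hat u+\theta\|^2\ge\frac cb\cdot\frac b{2V}=\frac c{2V}.$$
The fourth moment of $\|\hat u+\theta\|$ is bounded uniformly in $d$, so the contribution of $\mathcal B$ vanishes as $d\to\infty$. Some plant in $\mathcal P$ therefore has mean squared error at least $c/(4V)$. Finally, $1/V\ge\frac17\min\{1,b/K\}$ and $b\ge Q/5$. ∎

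## Appendix E. Proof of Theorem 5.2

We use the same $x_0$, $\mathcal X$, $\mathcal U$ and $J$ as in Appendix D.

**Step 1: the plants.** Set
$$b=\lfloor T/2\rfloor,\qquad\gamma=\frac1{2b},\qquad a=\rho^2,\qquad\nu=\min\{s/2,\ \sqrt{\gamma/\tau}\},$$
and take $V=(N+1)^2$ and $d=4N$. The disturbance is
$$w=(\varphi,l,\varsigma)\in\{0,\dots,2b-1\}\times\{1,\dots,V\}\times\{\pm1\}.$$
With probability $1/\tau$, it is redrawn uniformly. Otherwise $\varphi$ advances modulo $2b$, and $(l,\varsigma)$ is redrawn when $\varphi$ returns to zero. The chain starts from its uniform invariant law and satisfies the mixing condition. Call a period between draws of $(l,\varsigma)$ an *episode*. It contains at most $2b\le T$ time steps.

Draw $\theta$ uniformly from the unit sphere of $\mathbb R^d$. Independently, draw Haar orthogonal matrices $O_1,\dots,O_V$. The plant, with $X,Z,u\in\mathbb R^d$, is
$$\begin{aligned}
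X^+&=aX+u/\tau,\\
Z^+&=a\big((1-\gamma)Z+\nu\varsigma\,\mathbf 1_{\{\varphi<b\}}\,O_lX\big),\\
y^+&=a\big(y+\nu\varsigma\,\mathbf 1_{\{\varphi\ge b\}}\,(O_l\theta)^\top Z\big).
\end{aligned}$$

For $\varphi<b$, convexity gives
$$\|(1-\gamma)Z+\nu\varsigma O_lX\|^2\le(1-\gamma)\|Z\|^2+\|X\|^2/\tau .$$
For $\varphi\ge b$, the analogue of (D.2) holds. In both cases $\|\nabla_xf\|^2\le a^2(1+1/\tau)\le\rho^2$.

Every state Jacobian is within $s/2$ of one diagonal contraction. By Lemma 4.1, the plant belongs to $\mathcal P$. The two couplings are never active together, which also proves Remark 5.3.

**Step 2: the optimum.** In stationarity, $X=u/(\tau(1-a))$. A signal that enters $Z$ in one episode and reaches $y$ in another has mean zero, because the signs are independent. Within one episode, $(O_l\theta)^\top O_l=\theta^\top$. Hence $\mathbb Ey=\beta\,\theta^\top u$, where
$$\beta=\frac{a^2\nu^2}{\tau(1-a)^2}\cdot\frac1{2b}\sum_{\varphi=b}^{2b-1}\sum_{i=0}^{b-1}\rho^{\varphi-i}\big(a(1-\gamma)\big)^{\varphi-i-1}.$$
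Each summand is at least $\rho^{3\tau}(1-\gamma)^{2b}\ge4^{-4}$. Therefore
$$u^*=-\beta\theta,\qquad\beta\ge c\min\{1,\ s^2\tau T\}.$$

**Step 3: what the calls reveal.** With probability at least $1/2$, no label occurs in two episodes during the first $N$ steps. Condition on such a disturbance path. By the spacing condition, each label is linearized at no more than one time. That linearization discloses either $O_l$ or $O_l\theta$, but not both. Any other call is answered by at most two expressions of the form $O_l\xi$ or $\theta^\top O_l^\top\xi$, with $\xi$ known.

We claim that these answers can be generated, with their correct law given $\theta$, by a simulator that makes at most $2N$ queries of the form $\theta^\top\xi$.

- *Before label $l$ is linearized*, the simulator samples the required values of $O_l$ and $O_l^\top$ from Haar measure, conditioned on the earlier values. This does not involve $\theta$. It thereby knows $O_l$ on a subspace, and it queries $\theta$ on each vector added to that subspace.
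- *If the linearization discloses $O_l$*, the simulator samples the rest of $O_l$. Each later value $\theta^\top O_l^\top\xi$ costs one query.
- *If the linearization discloses $O_l\theta$*, the simulator uses the following property of Haar measure. Given the images of some vectors, the law of the image of another vector depends only on those images and on the Gram matrix of all the vectors. Since $\|\theta\|=1$, the simulator can sample $O_l\theta$ with no new query. Each later value $O_l\xi$ requires only the query $\theta^\top\xi$, and values $(O_l\theta)^\top\xi$ require none.

This proves the claim. By rotational invariance, after $2N$ adaptive linear queries the component of $\theta$ orthogonal to the queried vectors is conditionally symmetric. Its expected squared norm is at least $1-2N/d=1/2$. Accounting for the event in Step 3, we obtain $\mathbb E\|\hat u-u^*\|^2\ge\beta^2/4$ on average over the plants, and hence for at least one of them. ∎
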